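# BOUNDARY LOCKING OF A TAILOR–MADE DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carando, Fraiman and Groisman proposed to estimate a Lipschitz density with unknown convex support by maximum likelihood among the Lipschitz densities that are piecewise linear on the Delaunay triangulation of the sample. We ask which functions can be limits of this estimate, for densities bounded away from zero on their support. In dimension $d\ge3$, on any $C^{1,1}$ piece of the boundary, every limit has tangential second derivatives bounded by a multiple of the largest curvature of that piece. Hence, contrary to the consistency theorem stated for it, the estimate is inconsistent for some analytic densities, even on a ball. On a simple polytope with $d\ge3$ it converges to the Kullback–Leibler projection onto the Lipschitz densities that are affine on the boundary. We also give sufficient conditions for consistency, and a modification that is consistent in the interior of every convex support.

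*AMS Subject Classification.* Primary 62G07; Secondary 62G20, 60D05.

*Key words and phrases.* Density Estimation, Maximum Likelihood, Delaunay Triangulation, Locking.

## 1. Introduction

A known bound on the Lipschitz constant is enough to make maximum likelihood work in density estimation. Carando, Fraiman and Groisman (preprint, hereafter CFG) showed that the maximizer is an upper envelope of cones, and that it is consistent. Since this envelope is hard to integrate, they also introduced the piecewise linear maximum likelihood estimate (PLMLE). It is linear on each simplex of the Delaunay triangulation of the data, and its gradient obeys the Lipschitz bound.

The triangulation becomes arbitrarily fine on compact subsets of the interior of the support, so one would expect that nothing is lost. Theorem 3.1 of CFG asserts that the PLMLE is always consistent. Its proof carries over from dimension one the fact that linear interpolation preserves the Lipschitz constant, which is false in higher dimensions. This leads to our question: *which functions can be approximated on the Delaunay triangulation of a sample without exceeding the Lipschitz bound?*

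The answer is governed by the boundary of the support. When $d\ge3$, the flat simplices next to the boundary form a connected sheet, and this sheet is rigid. A function with bounded gradient can bend along it only about as much as the boundary itself bends. The sheet has vanishing volume, but the Lipschitz bound carries the error a fixed distance into the interior. For example, for the density $1+x_1x_2$ on $[-\frac12,\frac12]^3$, the PLMLE converges to a function that is constant on the surface of the cube.

In numerical analysis such a loss of approximating power is called locking (Babuška and Suri (1992)). The closest work we know concerns specially constructed planar meshes: Babuška and Aziz (1976), Oswald (2015) and Kučera (2016). Two of our ingredients appear in Kučera's paper. One is that continuity across degenerate elements restricts the change of slope. The other is to alter a function near small clusters of bad elements before interpolating it. Choné and Le Meur (2001) found a related obstruction under a convexity constraint. Here the mesh is random, and the point is to decide whether its bad simplices percolate. We show that those at the boundary do, while the well-known interior slivers (Cheng et al. (2000)) are harmless.

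In Section 2 we prove the locking theorem. In Section 3 we give conditions for consistency. They show that the locking bound has the right order on balls and that it fails in the plane, and they identify the limit on simple polytopes. In Section 4 we repair the estimate. Our results do not affect the cone estimate.

In what follows $|\cdot|$ is the Euclidean norm, $B(x,a)$ is an open ball, and $c,C$ are positive constants that may change from line to line. We write
$$L_n(g)=\frac1n\sum_{i=1}^n\log g(X_i),\qquad I(g)=\int g .$$

## 2. Locking at the boundary

Let $X_1,X_2,\dots$ be independent vectors in $\mathbb R^d$, $d\ge2$, with density $f$. We assume throughout:

**H1** The support $S$ of $f$ is compact and convex, and $f$ is $1$-Lipschitz on $S$.

**H2** $f>0$ on $S$.

Let $\mathcal C_n$ be the convex hull of $X_1,\dots,X_n$, and $T_n$ their Delaunay triangulation. Let $\mathcal P_n$ be the set of $1$-Lipschitz functions on $\mathcal C_n$ that are affine on each $\tau\in T_n$. The PLMLE $\tilde f_n$ maximizes $L_n$ over $\{g\in\mathcal P_n: g\ge0,\ I(g)=1\}$.

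For $g$ continuous on $S$, we write $g_n\to g$ if $\sup_{\mathcal C_n}|g_n-g|\to0$. By the Arzelà–Ascoli theorem, a.s. every subsequence of $(\tilde f_n)$ has a further subsequence converging to a $1$-Lipschitz density on $S$. We put $\delta(x)=\operatorname{dist}(x,\partial S)$, which is concave on $S$.

We will use three elementary facts.

**(F1)** *If $p,q$ belong to a simplex, its open circumball contains half of the open ball with diameter $[p,q]$.* Let $o$ and $R$ be the circumcenter and circumradius, and $m=(p+q)/2$. Then $|m-o|^2+|p-q|^2/4\le R^2$. Hence $|x-o|<R$ whenever $|x-m|<|p-q|/2$ and $(x-m)\cdot(o-m)\ge0$.

**(F2)** Let $h_n=C(\log n/n)^{1/d}$ with $C$ large. By a union bound, a.s. for large $n$ every ball of radius $h_n$ in $S$ contains a sample point. Then $\{\delta\ge3h_n\}\subset\mathcal C_n$. By (F1), every $\tau\in T_n$ that meets $\{\delta\ge5h_n\}$ has diameter at most $10h_n$.

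**(F3)** A Poisson process of intensity $nf$ has exactly $n$ points with probability at least $cn^{-1/2}$. So a property that fails for this process with probability $O(n^{-2})$ holds for $\{X_1,\dots,X_n\}$ a.s. for large $n$.

**Theorem 2.1.** *Assume H1, H2 and $d\ge3$. Suppose that, in orthonormal coordinates $(u,z)\in\mathbb R^{d-1}\times\mathbb R$, the set $S$ coincides near the origin with $\{z\ge\psi(u)\}$, where $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla\psi$ is $\kappa$-Lipschitz, $\kappa\ge0$. Then there is a ball $U$ around $0$ for which the following holds a.s. If $g_n\in\mathcal P_n$ and $g_n\to g$ along a subsequence, then $\gamma(u)=g(u,\psi(u))$ is differentiable on $U$ and*
$$|\nabla\gamma(u)-\nabla\gamma(u')|\le A_d\,\kappa\,|u-u'|,\qquad u,u'\in U.\tag{2.1}$$
*The constant $A_d$ depends only on $d$.*

*Proof.* Fix a small $\rho>0$ such that $|\nabla\psi|\le1$ and $f(0)/2\le f\le2f(0)$ on $\{|u|_\infty\le\rho,\ 0\le z-\psi(u)\le\rho\}\subset S$. The ball $U$ will depend only on $\rho$ and $d$. We may therefore assume $\kappa>0$, and obtain the case $\kappa=0$ as a limit. In this proof $c,C$ depend only on $d$, and $n$ is large.

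**Good sites.** Define $r$ by $nf(0)\kappa r^{d+1}=1$. For $k\in\mathbb Z^{d-1}$ put $Q_k=k+[-4,4]^{d-1}$, and consider the sites $k$ with $rQ_k\subset[-\rho,\rho]^{d-1}$. Set
$$\xi=\frac ur,\qquad \zeta=\frac{z-\psi(u)}{\kappa r^2},\qquad \zeta_k=\frac{z-\psi(rk)-\nabla\psi(rk)\cdot(u-rk)}{\kappa r^2}.$$
The pair $(\xi,\zeta_k)$ is an affine coordinate system. We have $\zeta_k\ge0$ on $S$, and $0\le\zeta_k-\zeta\le8d$ when $\xi\in Q_k$. In either coordinate system, the Poisson process of (F3) has intensity between $1/2$ and $2$ on the region fixed above.

We use constants $D\ge32d$, $t\le1/10$, $D'\ge4D$ and $N$. Call a sample point with $|u|_\infty\le\rho$ *shallow* if $\zeta\le2D$. Let $E(\sigma,Z)$ be the event that there is a sample point in every box
$$\{\xi\in J,\ s\le\zeta_k\le2s\},\qquad Z/4\le s\le D',$$
where $J\subset Q_k$ is a coordinate cube of side $\sigma/(4d)$. The site $k$ is *good* if:

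- **(G1)** $E(1,D)$ holds.
- **(G2)** The shallow points with $\xi\in Q_k$ have $\xi$-coordinates more than $4t$ apart.
- **(G3)** $E(t/2,D')$ holds.
- **(G4)** At most $N$ sample points have $\xi\in Q_k$ and $\zeta_k\le D'$. Any $d$ of them lie on a hyperplane $\zeta_k=b_0+b\cdot\xi$ with $|b|\le N$.

For the Poisson process, a union bound over a grid of boxes gives
$$P\big(E(\sigma,Z)^c\big)\le C\sigma^{1-d}\sum_{j\ge0}\exp(-c\sigma^{d-1}2^jZ),$$
whatever the value of $D'$. The probabilities that (G2) and (G4) fail tend to $0$ as $t\to0$ and $N\to\infty$ respectively, by comparison with a process of intensity $2$. Given $\eta>0$, we can thus choose $D,t,D',N$, in this order and depending only on $d$ and $\eta$, so that each site is good with probability at least $1-\eta$.

**Flat simplices.** Let $O\subset\mathbb R^{d-1}$ be the union of the open balls of radius $t$ around the $\xi$-coordinates of the shallow points. Let $k$ be good, and let $x$ satisfy
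$$\zeta(x)=D,\qquad|\xi(x)-k|_\infty\le2,\qquad\xi(x)\notin O.$$
We claim that $x\in\mathcal C_n$, and that every $\tau\in T_n$ containing $x$ lies in
$$W=\{|\xi-\xi(x)|<1,\ \zeta_k<D'\}.$$

Suppose that $E(\sigma,Z)$ holds, with $\sigma\le1$, and that a point $m$ has $|\xi(m)-k|_\infty\le3$ and $Z/2\le\zeta_k(m)\le D'$. Then $2^d$ of the boxes have a corner at $m$, one in each orthant. Every closed half-space with $m$ on its boundary contains one of them. Taking $m=x$ in (G1) shows that $x\in\mathcal C_n$. Moreover, these boxes lie in $B(m,\sigma r/2)$, since on them $u$ differs from $u(m)$ by at most $\sigma r/4$, and $z$ differs from $z(m)$ by at most $\sigma r/4+\kappa r^2D'$. By (F1),
$$m\text{ is not the midpoint of points }p,q\in\tau\text{ with }|\xi(p)-\xi(q)|\ge\sigma.\tag{2.2}$$

By (2.2) and (G1), no $y\in\tau$ has $|\xi(y)-\xi(x)|=1$ and $\zeta_k(y)\le D'$. Now $\tau$ has a vertex $p$ with $\zeta_k(p)\le\zeta_k(x)\le2D$. Applying the previous statement along $[x,p]$ gives $|\xi(p)-\xi(x)|<1$. So $p$ is shallow, and $|\xi(p)-\xi(x)|\ge t$.

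If some $y\in\tau\cap\overline W$ had $\zeta_k(y)=D'$, then $\xi(y)$ would be at distance at least $t/2$ from $\xi(x)$ or from $\xi(p)$. This contradicts (2.2) and (G3). Hence $\tau$ misses $\partial W$, and the claim follows.

**Transmission of the slope.** Let $g_n\in\mathcal P_n$ have gradient $(a_\tau,c_\tau)\in\mathbb R^{d-1}\times\mathbb R$ on $\tau$. Its tangential slope
$$v_\tau(u)=a_\tau+c_\tau\nabla\psi(u)$$
is bounded by $2$ and is $\kappa$-Lipschitz in $u$. Suppose that two simplices $\tau,\tau'$ as in the claim share a facet. By (G4) the facet lies on a hyperplane
$$z=\text{const}+(\nabla\psi(rk)+\kappa rb)\cdot u,\qquad|b|\le N.$$
The two affine pieces of $g_n$ agree on this hyperplane, so
$$|v_\tau(rk)-v_{\tau'}(rk)|=|c_\tau-c_{\tau'}|\,\kappa r|b|\le2N\kappa r.\tag{2.3}$$

For each good $k$, use (G2) to choose $\xi_k\notin O$ with $|\xi_k-k|\le t$. Choose a simplex $\tau_k$ containing the point $(\xi,\zeta)=(\xi_k,D)$, and put $v_k=v_{\tau_k}(rk)$.

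Let $k,k'$ be good nearest neighbors. In the segment $[\xi_k,\xi_{k'}]$, replace each chord through a ball of $O$ by a shortest arc on its sphere. These spheres are connected because $d\ge3$. By (G2) we get a curve of length at most $2$ that avoids $O$ and stays in $k+[-2,2]^{d-1}$. Lift it to the surface $\zeta=D$.

By the claim and (G4), the lifted curve meets at most $N^{d+1}$ simplices. They are connected through common facets, because this is true of the simplices containing any one point of $\mathcal C_n$. Put $\gamma_n(u)=g_n(u,\psi(u)+\kappa r^2D)$. Using (2.3) and integrating along the curve, we obtain
$$|v_k-v_{k'}|\le C\kappa r,\qquad|\gamma_n(r\xi_{k'})-\gamma_n(r\xi_k)-rv_k\cdot(\xi_{k'}-\xi_k)|\le C\kappa r^2.$$
If instead $k,k'$ are joined by a path of good sites with $j$ steps, summation gives
$$|v_k-v_{k'}|\le C\kappa jr,\qquad|\gamma_n(r\xi_{k'})-\gamma_n(r\xi_k)-rv_k\cdot(\xi_{k'}-\xi_k)|\le C\kappa(jr)^2.\tag{2.4}$$

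**Percolation.** Declare good all the remaining sites of $\mathbb Z^{d-1}$, and call a bond open if both its ends are good. For the Poisson process the bonds have a finite range of dependence, and each is open with probability at least $1-2\eta$. By Liggett, Schonmann and Stacey (1997), if $\eta=\eta(d)$ is small they dominate independent bond percolation with parameter $9/10$.

For the latter, Antal and Pisztora (1996, Theorem 1.1) give $\lambda=\lambda(d)\ge1$ with the following property. The probability that $k,k'$ are connected, but not by a path of at most $\lambda|k-k'|$ steps, is at most $Ce^{-c|k-k'|}$. Also, by Peierls' argument in a coordinate plane, the infinite cluster misses a given ball of radius $s$ with probability at most $Ce^{-cs}$.

So, except with probability $O\big(r^{-2d}\exp(-cr^{-1/2})\big)$, there is a set $\mathcal K$ of good sites with two properties:

- Every point of $[-\rho/r,\rho/r]^{d-1}$ is within $r^{-1/2}$ of $\mathcal K$.
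- Any $k,k'\in\mathcal K$ in this cube with $|k-k'|\ge r^{-1/2}$ are joined by a path of good sites with at most $\lambda|k-k'|$ steps.

By (F3), this holds for the original sample a.s. for large $n$.

Let $U=\{|u|<\rho/(4\lambda)\}$. For $u\in U$ choose $k_n(u)\in\mathcal K$ with $rk_n(u)\to u$. For $u'\ne u$ in $U$, the path from $k_n(u)$ to $k_n(u')$ is too short to reach the sites that were merely declared good, so (2.4) applies. Any limit point $v$ of $v_{k_n(u)}$ along the given subsequence therefore satisfies
$$|\gamma(u')-\gamma(u)-v\cdot(u'-u)|\le C\kappa|u'-u|^2,\qquad u'\in U.$$
Thus $\gamma$ is differentiable at $u$, and $v_{k_n(u)}\to\nabla\gamma(u)$ along that subsequence. The first inequality in (2.4) now gives (2.1). □

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose that $u\mapsto f(u,\psi(u))$ does not have an $A_d\kappa$-Lipschitz gradient on $U$. Then there are $c>0$ and a compact set $K\subset S^\circ$ such that*
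$$\liminf_{n\to\infty}\|\tilde f_n-f\|_{L^\infty(K)}\ge c\qquad a.s.$$

*Proof.* The $1$-Lipschitz densities on $S$ that satisfy (2.1) form a compact set in the uniform norm. It contains all limit points of $\tilde f_n$, and lies at some distance $2c>0$ from $f$. Take $K$ such that every point of $S$ is within $c/2$ of $K$. □

For instance, let $f=c_\omega+\cos(\omega u_1)/(2\omega)$, where $c_\omega$ normalizes the integral. This density is analytic and $\frac12$-Lipschitz. For large $\omega$ it is positive and violates (2.1) near $0$. So for $d\ge3$ there is a counterexample on every convex body whose boundary is $C^{1,1}$ near one point.

## 3. When the estimate converges

Call $g$ *attainable* if $g_n\to g$ for some full sequence $g_n\in\mathcal P_n$. By a diagonal argument, uniform limits of attainable functions are attainable.

Almost surely, for every attainable density $g$ and every limit point $g^*$ of $\tilde f_n$,
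$$\int f\log g^*\ge\int f\log g.\tag{3.1}$$
To see this, fix $0<t<1$ and add a constant to $(1-t)g_n$ to make its integral $1$. The result belongs to $\mathcal P_n$ and converges to $(1-t)g+t/\operatorname{vol}(S)>0$. Weak convergence of the empirical measure gives
$$\liminf L_n(\tilde f_n)\ge\log(1-t)+\int f\log g.$$
Along a subsequence converging to $g^*$, it also gives $\limsup L_n(\tilde f_n)\le\int f\log(g^*+t)$. Now let $t\to0$.

By (3.1) and Jensen's inequality, $\tilde f_n\to f$ if and only if $f$ is attainable.

We call $S$ *round* if $\partial S$ is $C^2$ with positive principal curvatures. By Blaschke's rolling theorem (Schneider (2014), Section 3.2), such a body has an inscribed and an enclosing tangent ball of fixed radii at every boundary point. The enclosing balls give
$$\delta\big((p+q)/2\big)\ge c|p-q|^2,\qquad p,q\in S.\tag{3.2}$$

**Theorem 3.1.** *Assume H1 and H2. Almost surely, a $1$-Lipschitz function $g$ on $S$ is attainable in each of the following cases.*

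(i) *$g$ coincides on $\partial S$ with an affine function.*

(ii) *$S$ is round, and $g$ coincides on $\partial S$ with some $G\in C^2(\mathbb R^d)$ such that*
$$\|\nabla G\|_\infty+\Lambda\|D^2G\|_\infty\le1.$$
*Here $\Lambda$ depends only on $S$ and on an upper bound for $\max_Sf/\min_Sf$.*

(iii) *$S$ is round and $d=2$.*

*If $f$ falls under one of these cases, then $\tilde f_n\to f$ a.s.*

We first deal with the badly shaped simplices. Let $\Pi_n$ denote linear interpolation on $T_n$. Let $\beta(\tau)$ be the squared diameter of $\tau$ divided by its smallest altitude. The gradients of the barycentric coordinates have the reciprocals of the altitudes as norms. So Taylor's formula at a vertex $x_0$ gives
$$\big|\nabla(\Pi_nH)|_\tau-\nabla H(x_0)\big|\le\tfrac d2\,\beta(\tau)\sup_\tau\|D^2H\|.\tag{3.3}$$

Let $Z(\tau)$ be the largest value of $\delta$ at a vertex of $\tau$. Call $\tau$ *inner* if $Z(\tau)>\operatorname{diam}\tau$, and *outer* otherwise. By (F2), the outer simplices of $T_n$ eventually lie in $\{\delta<30h_n\}$.

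**Lemma 3.2.** *Assume H1 and H2. There are $b_n\to0$ and a constant $\beta_0$, with the same dependence as $\Lambda$, such that the following holds a.s. for large $n$. For every $H\in C^2(\mathbb R^d)$ with $M=\|D^2H\|_\infty<\infty$ there is $H_n\in C^2(\mathbb R^d)$ such that:*

(a) *$|H_n-H|+|\nabla H_n-\nabla H|\le CMb_n$, and $\|D^2H_n(x)\|\le2\sup_{B(x,b_n)}\|D^2H\|$ for all $x$.*

(b) *$H_n$ is affine on every inner $\tau\in T_n$ with $\operatorname{diam}\tau>b_n$ or $\beta(\tau)>1/\log n$.*

(c) *If $S$ is round, $H_n$ is affine on every outer $\tau\in T_n$ with $\operatorname{diam}\tau>b_n$ or $\beta(\tau)>\beta_0$.*

*Proof.* We start with the Poisson process of (F3). Put
$$r=n^{-1/(d+1)},\qquad\ell_k=\ell^{(3/2)^k},\qquad a_k=\ell_kr,$$
where $\ell$ is a large constant. A *candidate* is a simplex $\tau$ spanned by sample points whose open circumball contains no sample point within distance $\operatorname{diam}\tau$ of $\tau$. Every Delaunay simplex is a candidate.

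An inner candidate is *bad* if $\operatorname{diam}\tau>a_0$ or $\beta(\tau)>1/\log n$. If $S$ is round, we also call an outer candidate bad when $\operatorname{diam}\tau>a_0$ or $\beta(\tau)>\beta_0$. The *level* of $\tau$ is the least $k\ge0$ with $\operatorname{diam}\tau\le a_k$.

**Counting.** Consider the candidates with $s/2<\operatorname{diam}\tau\le s$ that meet a given ball of radius $a\ge s$. Let $p$ be a vertex with $\delta(p)=Z=Z(\tau)$, let $q$ be the vertex farthest from $p$, and let $m$ be their midpoint. Then $|p-q|>s/4$ and $\delta(m)\ge Z/2$.

If $\tau$ is inner, (F1) gives a subset of $S$ of volume $cs^d$ that must be empty. If $\tau$ is outer and $S$ is round, (3.2) gives $c(Z+s^2)\le\delta(m)\le2s$. The inscribed tangent balls then show that $S\cap B(m,s/8)$ contains a cylinder centered at $m$, of radius $cs$ and height $c\delta(m)$. By (F1) half of it must be empty, and that half has volume at least $cs^{d-1}(Z+s^2)$.

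We apply the Mecke formula (Last and Penrose (2017), Theorem 4.4), integrating last over the vertex with smallest altitude. If we require $\beta(\tau)>\beta$, this vertex lies in a slab of volume $Cs^{d+1}/\beta$. The expected number of inner candidates is thus at most
$$C(a/s)^d(ns^d)^d\,\nu\,e^{-cns^d},$$
where $\nu=ns^d$ in general, and $\nu=ns^{d+1}/\beta$ under the requirement $\beta(\tau)>\beta$.

We split the outer candidates according to $j-1\le ns^{d-1}Z<j$. By convexity and the coarea formula, the part of $\{\delta\le w\}$ in a ball of radius $R$ has volume at most $CR^{d-1}w$. So their expected number is at most
$$C(a/s)^{d-1}\sum_{j\ge1}j^d\,\nu_j\,e^{-cj-cns^{d+1}},$$
where $\nu_j=j$ in general, and $\nu_j=ns^{d+1}/\beta$ under the same requirement.

Let $q_k$ be the supremum, over balls of radius $a_k$, of the probability that the ball meets a bad simplex of level $k$. We sum over $s=2^{-i}a_k$, using $ns^{d+1}=(s/r)^{d+1}$ and $s\le2\operatorname{diam}S$. This gives
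$$q_0\le C\ell^dn^{-\frac1{d(d+1)}}\log n+\frac{C\ell^{d+1}}{\beta_0},\qquad q_k\le C\ell_k^d\exp(-c\ell_{k-1}^{d+1})\quad(k\ge1).\tag{3.4}$$

**Separation of scales.** We use the decomposition of a sparse random set into islands, which goes back to Gács (see Durand, Romashchenko and Shen (2012)). Let $Y_0$ be the union of the bad simplices of level $0$. Let $Y_{k+1}$ consist of the bad simplices of level $k+1$, together with the points $y\in Y_k$ such that
$$12a_k\le|y-y'|\le a_{k+1}\quad\text{for some }y'\in Y_k.$$
By induction, whether $y\in Y_k$ depends only on the sample within distance $3a_k$ of $y$.

Put $p_k=\sup_xP(Y_k\cap B(x,a_k)\ne\emptyset)$. Cover a ball of radius $2a_{k+1}$ by $C\ell_k^{d/2}$ balls of radius $a_k$. Two of them with centers at least $10a_k$ apart meet $Y_k$ independently. Hence
$$p_{k+1}\le C\ell_k^dp_k^2+q_{k+1}.$$
By (3.4), for $\ell$ large the bound $p_k\le\ell_k^{-8d}$ passes from $k$ to $k+1$. Once $\ell$ is fixed, we choose $\beta_0$ so that this bound holds for $k=0$ and large $n$.

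Let $k_n$ be the first $k$ with $\ell_k\ge r^{-1/2}$, so that $r^{1/2}\le a_{k_n}\le r^{1/4}$. Then
$$P(Y_k\ne\emptyset\text{ for some }k\ge k_n)\le Cr^{-d/2}r^{4d}\le Cn^{-7/3}.$$
By (F3), for the original sample a.s. for large $n$, every point of a bad simplex lies in some $Y_k\setminus Y_{k+1}$ with $k<k_n$.

**Flattening.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Given $F\in C^2$, a point $y$ and radii $b\ge3a$, let $P_y$ be the first order Taylor polynomial of $F$ at $y$. Replace $F$ by
$$F+\chi\,(P_y-F),\qquad\chi(x)=\varphi\Big(\frac{\log(|x-y|/a)}{\log(b/a)}\Big).$$
The new function is affine on $B(y,a)$ and unchanged outside $B(y,b)$. Nothing changes if $F$ was already affine on $B(y,b)$.

Let $M_y=\sup_{B(y,b)}\|D^2F\|$. For $i=1,2$ we have $\|D^i\chi\|\le C|x-y|^{-i}/\log(b/a)$. So the values change by at most $M_yb^2$ and the gradient by at most $CM_yb$. On $B(y,b)$ the new Hessian has norm at most $M_y\big(1+C/\log(b/a)\big)$.

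Start from $H$ and take $k=k_n-1,\dots,0$ in turn. Perform this operation, with $a=14a_k$ and $b=a_{k+1}/2$, at the points $y$ of a maximal $12a_k$-separated subset of $Y_k\setminus Y_{k+1}$. These points are more than $a_{k+1}$ apart, so the balls $B(y,b)$ are disjoint. Call the result $H_n$. For $\ell$ large,
$$\prod_k\Big(1+\frac C{\log(\ell_k^{1/2}/28)}\Big)\le2,$$
and (a) holds with $b_n=2r^{1/4}$.

The step at a level $j<k$ reduces the radius of a ball on which the function is affine by at most $a_{j+1}$. These losses add up to at most $2a_k$. So $H_n$ is affine on the balls $B(y,12a_k)$, which cover $Y_k\setminus Y_{k+1}$. Hence $D^2H_n$ vanishes on every bad simplex, which proves (b) and (c). □

*Proof of Theorem 3.1.* **Cases (i) and (ii).** In case (i) let $G$ be the affine function. Then $|\nabla G|\le1$, since $S$ has chords in every direction. In both cases, for $\eta>0$, the function
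$$\max\big(g-\eta,\ \min(G,g+\eta)\big)$$
is $1$-Lipschitz, is within $\eta$ of $g$, and equals $G$ near $\partial S$. Extend it by $G$ and mollify. We obtain $H$ within $2\eta$ of $g$, with $|\nabla H|\le1$ and bounded Hessian. Near $\partial S$ it satisfies $|\nabla H|\le\|\nabla G\|_\infty$ and $\|D^2H\|\le\|D^2G\|_\infty$. It suffices to attain $H$.

Take $H_n$ from Lemma 3.2. On a simplex where $H_n$ is affine, the interpolation is exact and has gradient of norm at most $1+o(1)$. In case (i) this covers all outer simplices, by (a).

All the other simplices have diameter at most $b_n$, so $\Pi_nH_n\to H$. On the inner ones, (3.3) gives $|\nabla\Pi_nH_n|\le1+o(1)$. On the outer ones it gives
$$|\nabla\Pi_nH_n|\le\|\nabla G\|_\infty+d\beta_0\|D^2G\|_\infty+o(1).$$
Put $\Lambda=d\beta_0$. Then $\Pi_nH_n$, divided by a factor $1+o(1)$, belongs to $\mathcal P_n$.

**Case (iii).** It suffices to attain a smooth $H$ with $|\nabla H|\le1$ and bounded Hessian. Constants may now depend on $H$. Put
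$$\varepsilon_n=C(\log n/n)^{1/3},\qquad\theta_n=n^{-1/4},\qquad R_n=n^{-1/2}\log n.$$
The following hold a.s. for large $n$.

1. *The edges of $\mathcal C_n$ are shorter than $\varepsilon_n$.* By (3.2), a longer edge leaves an empty cap of area $c\varepsilon_n^3$. Now use a union bound over pairs of points.
2. *No three sample points form a triangle with diameter at most $2\theta_nR_n$ and an angle above $\pi-\theta_n$.* The expected number of such triples among $2n$ points is $O(n^3\theta_n^5R_n^4)=O(n^{-1/4}\log^4n)$. Apply the Borel–Cantelli lemma along powers of $2$.
3. *Every disc of radius $R_n/20$ centered in $S$ contains a sample point.* This follows from (F2).

On each edge $[v,w]$ of $\mathcal C_n$ erect, on the inner side, the isosceles triangle $\Delta_{vw}$ with base angles $\pi/8$. Let $P_{vw}$ be the affine function that agrees with $H$ at $v$ and $w$, and has the same derivative as $H$ at $v$ in the direction normal to the edge. Put $e=P_{vw}-H$ on $\Delta_{vw}$. This function is $C\varepsilon_n$-Lipschitz there and vanishes at $v$ and $w$.

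If $x\in\Delta_{vw}$ and $x'$ lies in another of these triangles, then $\operatorname{dist}(x,\{v,w\})\le2|x-x'|$. This is clear if $|x-x'|\ge\varepsilon_n$. Otherwise the outer normals of the two edges differ by $o(1)$, because $\partial S$ is $C^1$. The projection of $x'$ on the line $vw$ then falls outside the open edge, and the inequality follows. Hence $e$ is well defined and $C\varepsilon_n$-Lipschitz on the union of the triangles. Extend it to $\mathbb R^2$ with the same constant. Then $e\to0$ uniformly on $S$.

Let $\tau\in T_n$ have circumcenter $o$ and circumradius $R>R_n$. By property 3, $\operatorname{dist}(o,\mathcal C_n)>R\cos(\pi/8)$. The point of $\mathcal C_n$ nearest to $o$ lies in the open circumdisc, so it is interior to an edge $[v,w]$. The line $vw$ cuts from the disc a cap containing $\tau$, with chord in $[v,w]$ and base angles below $\pi/8$. Thus $\tau\subset\Delta_{vw}$, and $H+e$ is affine on $\tau$.

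If $R\le R_n$, property 2 shows that the largest angle $\alpha$ of $\tau$ lies in $[\pi/3,\pi-\theta_n]$. Interpolation on $\tau$ multiplies Lipschitz constants by at most $2/\sin\alpha$. Apply this to $H+e$ minus the affine Taylor polynomial of $H$ at a vertex.

In both cases $|\nabla\Pi_n(H+e)|\le1+C\varepsilon_n/\theta_n=1+o(1)$. Since $\Pi_n(H+e)\to H$, the function $H$ is attainable. □

**Remark.** Let $S$ be a ball of radius $R$ in dimension $d\ge3$, and fix a bound for $\max f/\min f$. By scaling we may take $\Lambda=\Lambda_1R$. So boundary values with $\|\nabla G\|_\infty\le\frac12$ and $\|D^2G\|_\infty\le1/(2\Lambda_1R)$ are attainable. By Theorem 2.1, boundary values with a tangential second derivative above $2A_d/R$ are not. The threshold is therefore of the order of the curvature. On a disc, by (iii), there is no threshold at all.

### 3.1. Polytopes

A polytope is *simple* if each vertex lies on exactly $d$ facets, as in a box or a simplex. For these supports the necessary and the sufficient conditions coincide. Let $\mathcal A$ be the set of $1$-Lipschitz densities on $S$ that agree on $\partial S$ with an affine function.

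**Theorem 3.3.** *Assume H1 and H2, and let $S$ be a simple polytope in dimension $d\ge3$. Then*
$$\tilde f_n\to f^*:=\operatorname*{arg\,max}_{g\in\mathcal A}\int f\log g\qquad a.s.$$
*In particular, the PLMLE is consistent if and only if $f\in\mathcal A$.*

*Proof.* The set $\mathcal A$ is compact and convex, and contains the uniform density. So $f^*$ exists by upper semicontinuity, and is unique by strict concavity.

Apply Theorem 2.1 with $\kappa=0$ to countably many neighborhoods covering the relative interiors of the facets. Almost surely, every limit point $g^*$ of $\tilde f_n$ is affine on each facet.

For a vertex $v$, let $P_v$ be the affine function that agrees with $g^*$ at $v$ and at its $d$ neighbors. Then $P_v=g^*$ on every facet through $v$. Adjacent vertices $v,w$ share $d-1\ge2$ facets, which affinely span $\mathbb R^d$, so $P_v=P_w$. Hence $g^*\in\mathcal A$.

By Theorem 3.1(i), $f^*$ is attainable. Now (3.1) gives $g^*=f^*$. □

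For $f=1+x_1x_2$ on $[-\frac12,\frac12]^d$, uniqueness makes $f^*$ invariant under $x\mapsto-x$. So $f^*$ is constant on $\partial S$, where $f$ ranges from $3/4$ to $5/4$. The limiting uniform error is at least $1/4$.

We have not identified the limit for polytopes that are not simple. Nor do we know whether $\tilde f_n$ converges on a round body with $d\ge3$ outside the cases of Theorem 3.1.

## 4. An alternative piecewise linear estimate

Locking comes from bounding the whole gradient on the flat simplices. On those simplices we now bound only the slopes along the edges.

Call $\tau\in T_n$ *deep* if it has a vertex whose distance to $\partial\mathcal C_n$ exceeds $\operatorname{diam}\tau$. Let $\bar f_n$ maximize $L_n$ over the continuous densities $g$ on $\mathcal C_n$ that are affine on each simplex and satisfy
$$|\nabla g|\le1\ \text{ on deep simplices},\qquad|g(X_i)-g(X_j)|\le|X_i-X_j|\ \text{ on the edges of }T_n.$$
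This is a convex program in the values $g(X_i)$, with a unique solution. It is the program of CFG with some gradient constraints replaced by linear ones, and it has no new tuning parameter.

**Theorem 4.1.** *Under H1 and H2, for every $d\ge2$ and every compact set $K\subset S^\circ$,*
$$\|\bar f_n-f\|_{L^\infty(K)}\to0\qquad a.s.$$

*Proof.* Let $H$ be a $1$-Lipschitz mollification of $f$ within $\eta$ of it on $S$, and take $H_n$ from Lemma 3.2. Deep simplices are inner. So by (3.3), $\Pi_nH_n$ satisfies the gradient constraints up to a factor $1+o(1)$. It satisfies the edge constraints up to such a factor by (a).

Divide by this factor and add a constant, of size at most $\eta+o(1)$, to make the integral $1$. For small $\eta$ the result is positive and feasible. At the sample points it is within $2\eta+o(1)$ of $f$. Letting $\eta\to0$, we get
$$\liminf L_n(\bar f_n)\ge\int f\log f.$$

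By (F2), every simplex that meets the convex set $S_n=\{\delta\ge30h_n\}$ is deep. So $\bar f_n$ is $1$-Lipschitz on $S_n$, and it is uniformly bounded there because it is a density. The edge constraints give $\bar f_n\le Cn$ everywhere. By Chernoff's bound, a.s. only $O(nh_n)$ sample points lie outside $S_n$. They contribute at most $O(h_n\log n)=o(1)$ to $L_n(\bar f_n)$.

Every subsequence thus has a further subsequence along which $\sup_{S_n}|\bar f_n-g^*|\to0$, where $g^*\ge0$ is Lipschitz and $I(g^*)\le1$. As in the proof of (3.1), we obtain $\int f\log g^*\ge\int f\log f$. Jensen's inequality gives $g^*=f$. □

## References

Antal, P. and Pisztora, A. (1996) On the chemical distance for supercritical Bernoulli percolation. *Ann. Probab.*, 24, 1036–1048.

Babuška, I. and Aziz, A. K. (1976) On the angle condition in the finite element method. *SIAM J. Numer. Anal.*, 13, 214–226.

Babuška, I. and Suri, M. (1992) On locking and robustness in the finite element method. *SIAM J. Numer. Anal.*, 29, 1261–1293.

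Carando, D., Fraiman, R. and Groisman, P. *A tailor–made nonparametric density estimate.* Preprint. (Statements attributed to CFG refer to this version.)

Cheng, S.-W., Dey, T. K., Edelsbrunner, H., Facello, M. A. and Teng, S.-H. (2000) Sliver exudation. *J. ACM*, 47, 883–904.

Choné, P. and Le Meur, H. (2001) Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numer. Funct. Anal. Optim.*, 22, 529–547.

Durand, B., Romashchenko, A. and Shen, A. (2012) Fixed-point tile sets and their applications. *J. Comput. System Sci.*, 78, 731–764.

Kučera, V. (2016) On necessary and sufficient conditions for finite element convergence. arXiv:1601.02942.

Last, G. and Penrose, M. (2017) *Lectures on the Poisson process.* Cambridge University Press.

Liggett, T. M., Schonmann, R. H. and Stacey, A. M. (1997) Domination by product measures. *Ann. Probab.*, 25, 71–95.

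Oswald, P. (2015) Divergence of FEM: Babuška–Aziz triangulations revisited. *Appl. Math.*, 60, 473–484.

Schneider, R. (2014) *Convex bodies: the Brunn–Minkowski theory*, second edition. Cambridge University Press.
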